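\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{A Short Proof of the Rank Bounds for Random Kernel Matrices\\ on Neighboring Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical matrix methods compress the interaction between neighboring boxes of particles. Singh and Ambikasaran bounded the mean and the variance of the rank $\cR$ of one such compression, for two hypercubes in $\mathbb{R}^d$ that share a $d'$-dimensional face and each contain $n$ independent uniform particles. Their argument applies to kernels whose far-field blocks have uniformly bounded numerical rank, and it uses normal approximation and covariance estimates. We prove both theorems, for the same $\cR$ and under the same assumption, from one elementary inequality for the function $\min\{t,p\}$ and a geometric series. The variance bound improves from $\cO((n^{d'/d}\log\log\log n)^2)$ to $\cO(n^{2d'/d})$, so the variance is bounded when the cubes share only a vertex. We also derive the far-field property that we need from an explicit analyticity condition, which holds for all seven kernels of the original paper.
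\end{abstract}

\noindent\textbf{Keywords:} Kernel matrices, Low-rank approximation, Weak admissibility, Random particles, Occupancy counts.

\medskip
\noindent\textbf{AMS Subject Classifications:} 65F55, 60C05.

\section{Introduction}\label{sec:intro}

The dense matrices of $n$-body problems and integral equations can be handled quickly because many of their blocks are close to matrices of low rank. For well-separated clusters this is the basis of the fast multipole method \cite{GR} and of hierarchical matrices \cite{BGH}. Weakly admissible formats also compress blocks between clusters that touch. The rank of such a block can grow with the number of particles, and it depends on how many of them lie near the common boundary.

For random particles, this rank is a random variable. Singh and Ambikasaran \cite{SA} cut the source cube into cells that shrink toward the target cube. A cell holding $N$ sources contributes at most $\min\{N,p\}$ to the rank, where $p$ is the far-field rank, and each source in the remaining thin layer contributes at most one. Their two main theorems bound the mean and the variance of the total $\cR$. This article gives a short proof of both.

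\subsection*{Existing Work vs.\ the Present Approach}

Hackbusch, Khoromskij and Kriemann \cite{HKK} introduced weak admissibility and obtained logarithmic rank growth for adjacent intervals. Khan, Kandappan and Ambikasaran \cite{KKA} treated regularly placed particles in $d$-dimensional cubes sharing a $d'$-dimensional face. For independent uniform particles, Theorems 3.1 and 3.2 of \cite{SA} state that
\begin{equation}\label{eq:old}
\E[\cR]\in\begin{cases}\cO(p\log_{2^d}n),& d'=0,\\ \cO(p\,n^{d'/d}),& d'\ge1,\end{cases}
\qquad
\Var(\cR)\in\cO\big((n^{d'/d}\log\log\log n)^2\big).
\end{equation}
We know of no other proof of \eqref{eq:old}. Most of the work in \cite{SA} concerns the variance. It is expanded into three sums of variances and covariances, which are estimated through the univariate and bivariate Berry--Esseen theorems and a cutoff between coarse and fine levels \cite[Sections 4.4, 4.8, 5.2 and Appendices D, F]{SA}.

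We estimate the \emph{standard deviation} instead. A cell expected to hold $\mu$ sources contributes a standard deviation of at most $p/\sqrt{\mu}$. Standard deviations are subadditive whatever the dependence between the cells, and $\mu$ grows geometrically away from the finest level. Summing over the levels finishes the proof.

The subdivision is that of \cite{KKA}, and the variable $\cR$ is that of \cite{SA}. Far-field approximation by Taylor polynomials is classical; see \cite{BGH}. Our inequality for $\min\{t,p\}$ is a case of the familiar monotonicity of the chord slopes of a concave function. Sums like $\cR$ are also well studied in occupancy problems, where their variances are bounded by the Efron--Stein inequality or by negative correlation \cite[Section 3.1]{BBO}. Our two theorems need neither tool.

\subsection*{Highlights of the Article}
\begin{itemize}
\item The only information used about the particle counts is \textbf{the mean and variance of a binomial variable}. One computation gives the variance bound for all $d$ and $d'$.
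\item Under the assumptions of \cite{SA}, \textbf{the factor $\log\log\log n$ disappears} from \eqref{eq:old}.
\item The proof is \textbf{self-contained}. It includes the far-field approximation for kernels satisfying the analyticity condition \eqref{eq:A}.
\end{itemize}

\subsection*{Outline of the Article}
Section~\ref{sec:prelim} fixes the notation and treats far-field blocks. Section~\ref{sec:main} states the theorems. Section~\ref{sec:frame} constructs the approximation and proves the key inequality, and Section~\ref{sec:proof} deduces the theorems. Section~\ref{sec:concl} concludes. Appendix~\ref{app} checks the analyticity condition for the kernels of \cite{SA}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Definitions}

\paragraph{Domains.} Let $0\le d'<d$. After a rigid motion and a dilation, the source and target domains are
\[
Y=[0,1]^d,\qquad X=[0,1]^{d'}\times[-1,0]^{d-d'}.
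\]
Distances to $X$ are measured in the $\ell^\infty$ norm. Thus, for $y\in Y$, $\dist(y,X)$ is the largest of the last $d-d'$ coordinates of $y$.

\paragraph{Kernel matrix.} The targets $x_1,\dots,x_n$ are uniform in $X$, the sources $y_1,\dots,y_n$ are uniform in $Y$, and all are independent. The kernel $\cK$ is a real or complex measurable function on $\inte X\times\inte Y$. It is nonzero almost everywhere, so that relative errors are defined. We put $K_{ij}=\cK(x_i,y_j)$. For matrices, $\norm{\cdot}$ always denotes the largest modulus of an entry. Null events are ignored throughout.

\paragraph{Cells.} A \emph{cell} is a dyadic subcube $Q$ of $Y$ whose distance to $X$ equals its side. We write $N_Q$ for the number of sources in $Q$, and $K_Q$ for the block of the corresponding $N_Q$ columns of $K$.

\begin{definition}[Far-field property]\label{def:far}
The kernel has the \emph{far-field property} if for each $\delta\in(0,1)$ there is an integer $p\ge1$, independent of $n$, such that the following holds outside an event $B_n$ of probability at most $2^{-n}$. For every cell $Q$ containing a source, some matrix $\tilde K_Q$ of rank at most $p$ satisfies $\norm{K_Q-\tilde K_Q}<\delta\norm{K}$.
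\end{definition}

\begin{remark}\label{rem:hyp}
The theorems of \cite{SA} leave the hypothesis on the kernel implicit. What is used there is that the far-field estimate \cite[Lemma 2.3]{SA} holds on all cells with a single $p$. This is Definition~\ref{def:far} with $B_n=\varnothing$ and with the smaller tolerance $\delta\norm{K_Q}$. So every kernel covered there is covered here. We allow the event $B_n$ in order to treat directly kernels with zeros, such as $\log\norm{x-y}_2$, for which $\norm{K}$ can be small.
\end{remark}

\subsection{Kernel Matrix Approximation}

The far-field property comes from analyticity. The next condition is a version of the analytic continuation assumption of \cite{KKA} that is uniform over all scales.

\begin{lemma}\label{lem:far}
Suppose there are $\eta\in(0,1]$ and $A\ge1$ such that, for all $x\in\inte X$ and $y\in\inte Y$, the function $\cK(x,\cdot)$ extends holomorphically from $D_y\cap\inte Y$ to the polydisc
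$D_y=\{z\in\mathbb{C}^d:\norm{z-y}_\infty<\eta\dist(y,X)\}$, with
\begin{equation}\label{eq:A}
|\cK(x,z)|\le A\,(1+|\cK(x,y)|)\qquad(z\in D_y).
\end{equation}
Then $\cK$ has the far-field property, with $p\in\cO(\log^d(2/\delta))$.
\end{lemma}

\begin{proof}
Choose $c>0$ with $\mathbb{P}(|K_{11}|<c)\le\frac12$. The diagonal entries of $K$ are independent, so $B_n=\{\norm{K}<c\}$ has probability at most $2^{-n}$. Outside $B_n$ we have $A(1+|K_{ij}|)\le A'\norm{K}$, where $A'=A(1+1/c)$.

Cut a cell into $b^d$ equal cubes, where $b=\lceil2/\eta\rceil$. In each piece that contains a source, fix one source $y^*$. Every source $y$ in that piece satisfies $\norm{y-y^*}_\infty\le\frac{\eta}{2}\dist(y^*,X)$. Hence $t\mapsto\cK(x_i,y^*+t(y-y^*))$ is holomorphic and bounded by $A'\norm{K}$ for $|t|<2$. By Cauchy's estimate, its $\nu$th Taylor coefficient has modulus at most $2^{-\nu}A'\norm{K}$.

Take $m=\lceil\log_2(4A'/\delta)\rceil$ and set $t=1$. The Taylor polynomial of $\cK(x_i,\cdot)$ at $y^*$ of total degree less than $m$ then approximates $\cK(x_i,y)$ with error at most $2^{1-m}A'\norm{K}<\delta\norm{K}$. For all $i$, these polynomials lie in one space of dimension at most $m^d$. Each piece therefore contributes rank at most $m^d$, and $p=(bm)^d$ works.
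\end{proof}

\section{Main Results}\label{sec:main}

In both theorems $n\ge2$, the particles are independent and uniform as in Section~\ref{sec:prelim}, and $\cR$ is the random rank of \cite{SA}, recalled in \eqref{eq:R}. The implied constants depend only on $d$.

\begin{theorem}[Expected Rank Growth]\label{thm:mean}
Let $\cK$ have the far-field property, for instance by satisfying \eqref{eq:A}. Fix $\delta\in(0,1)$, and let $p$ and $B_n$ be as in Definition~\ref{def:far}. There is a random matrix $\tilde K$ with $\norm{K-\tilde K}<\delta\norm{K}$ almost surely, whose rank equals $\cR$ outside $B_n$. Both $\E[\cR]$ and $\E[\rank\tilde K]$ are
\begin{enumerate}[(i)]
\item $\cO(p\log_{2^d}n)$ if $d'=0$,
\item $\cO(p\,n^{d'/d})$ if $d'\ge1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Variance Growth of the Rank]\label{thm:var}
Under the same assumptions and for the same $\tilde K$, both $\Var(\cR)$ and $\Var(\rank\tilde K)$ are
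\begin{enumerate}[(i)]
\item $\cO(p^2)$ if $d'=0$,
\item $\cO(p^2n^{2d'/d})$ if $d'\ge1$.
\end{enumerate}
\end{theorem}

Since $p$ does not depend on $n$, these statements contain \eqref{eq:old}. By Appendix~\ref{app}, they apply to the seven kernels of \cite[Table 1]{SA}, namely
\begin{equation}\label{eq:kernels}
\frac1r,\quad \log r,\quad \sin r,\quad \frac{e^{ir}}{r},\quad \frac1{\sqrt{1+r}},\quad e^{-r},\quad r,
\qquad\text{where } r=\norm{x-y}_2 .
\end{equation}

\section{Framework and Problem Setup}\label{sec:frame}

We write $\sigma(Z)=\sqrt{\Var(Z)}$. The triangle inequality in $L^2$ gives $\sigma(Z+Z')\le\sigma(Z)+\sigma(Z')$ for any square-integrable $Z$ and $Z'$.

\subsection{Hierarchical Subdivision and the Random Variable \texorpdfstring{$\cR$}{R}}

For $k\ge1$, let $\mathcal{Q}_k$ be the set of cells of side $2^{-k}$. They tile the layer $\{y\in Y:2^{-k}\le\dist(y,X)\le2^{1-k}\}$, and there are $h_k=2^{d'k}(2^{d-d'}-1)$ of them. Stop at level $\kappa=\lfloor\log_{2^d}n\rfloor$, and let $M$ be the number of sources in the remaining box $[0,1]^{d'}\times[0,2^{-\kappa}]^{d-d'}$. The random rank of \cite[Equation 4.15]{SA} is
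\begin{equation}\label{eq:R}
\cR=M+\sum_{k=1}^{\kappa}\sum_{Q\in\mathcal{Q}_k}\min\{N_Q,p\}.
\end{equation}
No source is counted twice, so $\cR\le n$.

The counts $M$ and $N_Q$ are binomial, so each has variance at most its mean. For $Q\in\mathcal{Q}_k$ that mean is $\mu_k=n2^{-dk}$. From $2^{d\kappa}\le n<2^{d(\kappa+1)}$ we get, for $1\le k\le\kappa$,
\begin{equation}\label{eq:count}
h_k\le2^dn^{d'/d},\qquad \mu_k\ge2^{\kappa-k},\qquad \E[M]=n2^{-(d-d')\kappa}\le2^dn^{d'/d}.
\end{equation}
The last bound also holds when $\kappa=0$.

\subsection{Low-Rank Matrix Construction}

\begin{lemma}\label{lem:construct}
Under the assumptions of Theorem~\ref{thm:mean}, there is a random matrix $\tilde K$ with $\norm{K-\tilde K}<\delta\norm{K}$ whose rank equals $\cR$ outside $B_n$. The means of $\rank\tilde K$ and $\cR$ differ by less than $2$, and so do their standard deviations.
\end{lemma}

\begin{proof}
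Outside $B_n$, replace $K_Q$ by $\tilde K_Q$ for each cell in \eqref{eq:R} with $N_Q>p$, and keep all other columns. The resulting matrix $K'$ has rank at most $\cR$. The blocks occupy disjoint columns, so $\norm{K-K'}<\delta\norm{K}$.

To make the rank exactly $\cR$, choose $0<t<\delta\norm{K}-\norm{K-K'}$ with $K'+tI$ invertible, and add $t$ to the diagonal entries one at a time. The rank changes by at most one at each step and ends at $n\ge\cR$. So it equals $\cR$ at some stage, while the error is still below $\delta\norm{K}$. (For a measurable choice of $\tilde K$, take the first matrix meeting this strict bound in a fixed dense sequence of matrices of rank $\cR$.)

On $B_n$, put $\tilde K=K$. Then $\E[(\rank\tilde K-\cR)^2]\le n^22^{-n}<4$, which gives the last assertion.
\end{proof}

\subsection{The Fluctuation of a Single Cell}

The following inequality replaces all the normal approximations in \cite{SA}.

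\begin{lemma}\label{lem:key}
Let $p>0$, and let $N\ge0$ have mean $\mu>0$ and variance at most $\mu$. Then
\[
\sigma(\min\{N,p\})\le\frac{p}{\sqrt{\mu}}.
\]
\end{lemma}

\begin{proof}
The function $f(t)=\min\{t,p\}$ satisfies
\[
|f(t)-f(\mu)|\le\frac p\mu\,|t-\mu|\qquad(t\ge0).
\]
If $\mu\le p$, this holds because $f$ is $1$-Lipschitz. If $\mu>p$, the left side vanishes for $t\ge p$, and for $t<p$ it equals $p-t\le p-pt/\mu$. Hence
\[
\Var(f(N))\le\E\big[(f(N)-f(\mu))^2\big]\le\frac{p^2}{\mu^2}\Var(N)\le\frac{p^2}{\mu}.\qedhere
\]
\end{proof}

\section{Proof of Theorems}\label{sec:proof}

By Lemma~\ref{lem:construct}, it suffices to bound $\E[\cR]$ and $\sigma(\cR)$.

\subsection{Expected Rank Growth}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
As in \cite{SA}, bound the contribution of each cell by $p$. By \eqref{eq:count},
\[
\E[\cR]\le2^dn^{d'/d}+p\sum_{k=1}^{\kappa}h_k .
\]
If $d'=0$, the sum is $(2^d-1)\kappa$. If $d'\ge1$, its terms at least double at each step, so it is at most $2^{d+1}n^{d'/d}$.
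\end{proof}

\subsection{Growth in Variance}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Apply the triangle inequality to \eqref{eq:R}, and then use Lemma~\ref{lem:key} and \eqref{eq:count}:
\[
\sigma(\cR)\;\le\;\sqrt{\E[M]}+\sum_{k=1}^{\kappa}\frac{p\,h_k}{\sqrt{\mu_k}}
\;\le\;2^dn^{d'/d}\Big(1+p\sum_{j\ge0}2^{-j/2}\Big)
\;\le\;2^d(1+4p)\,n^{d'/d}.
\]
Squaring gives both (i) and (ii).
\end{proof}

\begin{remark}[A sharper bound for $d'\ge1$]\label{rem:sharp}
One classical fact improves (ii) further. If $N,N'$ are distinct coordinates of a multinomial vector and $f,g$ are nondecreasing, then $\Cov(f(N),g(N'))\le0$ \cite{JP}. The counts in \eqref{eq:R} form a multinomial vector, so we may add variances instead of standard deviations:
\[
\Var(\cR)\le\E[M]+\sum_{k=1}^{\kappa}\frac{p^2h_k}{\mu_k}\le2^d(1+2p^2)\,n^{d'/d}.
\]
By Lemma~\ref{lem:construct}, $\Var(\rank\tilde K)\in\cO(p^2n^{d'/d})$ as well.
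\end{remark}

\section{Conclusion}\label{sec:concl}

For independent uniform particles and kernels with the far-field property, both theorems of \cite{SA} follow from a count of the cells and Lemma~\ref{lem:key}. The lemma also shows why the variance is bounded in the vertex-sharing case. Every level adds to the mean, but the fluctuations of the levels decay geometrically away from the finest one.

As in \cite{SA}, the variance bounds concern the rank of a particular approximation. The least rank that achieves the tolerance inherits the bound on the mean. We make no claim about its variance, or about the variance of the singular-value ranks computed in \cite[Section 6]{SA}.

\appendix

\section{Verification of the Analyticity Condition}\label{app}

We check \eqref{eq:A} for the kernels \eqref{eq:kernels}, all of which are nonzero almost everywhere. The check works for cubes of any fixed size, so the dilation in Section~\ref{sec:prelim} loses nothing.

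Take $\eta=1/(5\sqrt d)$, and note that $r=\norm{x-y}_2\ge\dist(y,X)$. For $z\in D_y$ we have $\norm{z-y}_2<r/5$, so $w=(z-x)^{T}(z-x)$ satisfies
\[
|w-r^2|\le\frac{2r^2}{5}+\frac{r^2}{25}<\frac{r^2}{2}.
\]
The principal root $\zeta=\sqrt w$ is therefore holomorphic on $D_y$, has positive real part, and equals $\norm{x-z}_2$ for real $z$. Moreover $|\zeta-r|=|w-r^2|/|\zeta+r|\le r/2$. Substituting $\zeta$ for $r$ extends each kernel, and
\[
\Big|\frac1\zeta\Big|\le\frac2r,\qquad
\Big|\frac{e^{i\zeta}}{\zeta}\Big|\le\frac{2e^{r/2}}{r},\qquad
|\log\zeta|\le|\log r|+\log2 .
\]
Since $r$ is bounded on $X\times Y$, these three kernels satisfy \eqref{eq:A}. The other four extensions, $\sin\zeta$, $(1+\zeta)^{-1/2}$, $e^{-\zeta}$ and $\zeta$, are uniformly bounded, so they satisfy it too.

\end{document}
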